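\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\SIGMA}{\boldsymbol{\sigma}}
\newcommand{\TAU}{\boldsymbol{\tau}}
\newcommand{\MU}{\boldsymbol{\mu}}
\newcommand{\minf}{m_{\mathrm{inf}}}
\newcommand{\cinf}{c_{\mathrm{inf}}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the All-or-Nothing Transition\\ in Constant-Column Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{group testing}, $k$ infected individuals among $n$ have to be found from the results of pooled tests. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik (2022) proved that the \emph{constant-column design} has an ``all-or-nothing'' transition: with $(1-\varepsilon)k\log_2(n/k)$ tests, no estimator achieves non-vanishing correlation with the infected set. We give a short, elementary proof of this theorem. A counting argument, valid for every design, reduces it to the probability that two fixed sets produce the same test results. That event involves at most $2k$ individuals, so it can be evaluated in the Bernoulli design, where it has a closed form, at negligible cost. No concentration inequality, local limit theorem or optimisation over overlaps is needed. The proof covers all $k\to\infty$ with $k=o(n)$, and it also yields the positive half of the transition.
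\end{abstract}

\section{Introduction}

The group testing problem, which goes back to \cite{Dor43}, asks for the $k$ infected members of a population of size $n$. A test is applied to a group and reveals only whether the group contains someone infected. Two standard ways to choose the groups in advance are the \emph{Bernoulli design}, with an independent coin flip for each individual and each test, and the \emph{constant-column design}, in which each individual is sent to a random set of exactly $\Delta$ tests; see \cite{AJS19} for a survey.

When they are tuned so that about half of the tests are positive, both designs exhibit the \emph{All-or-Nothing (AoN) phenomenon} at
\[ \minf := k\log_2(n/k) \]
tests. Slightly above $\minf$ almost all infected individuals can be found, and slightly below it not even a constant fraction can. For the constant-column design, the negative statement is the first main result of Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite[Theorem~3.1]{CGHWZ22}. The difficulty is that the tests in this design are dependent.

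\emph{Our contribution} is a short proof of that theorem (Theorem~\ref{thm:nothing}). It rests on two choices. We keep the negative tests in the instance, and we do not condition on how many there are. The dependence between tests can then be removed by a single crude inequality, and the resulting exponent is \emph{linear} in the overlap. The separate results of \cite{CGHWZ22} on detection are not treated here.

\subsection{Relation to Prior Work}

\paragraph{The constant-column design}
The only earlier proof that we know of is the one in \cite[Sections~4--6]{CGHWZ22}. It first deletes the negative tests and their members. It then compares the planted model with three null models, the last of which is a biregular configuration model. There, two moments are computed using tilted product measures and local limit theorems, and the exponent of the second moment is bounded by a separate analysis on each of three intervals of overlaps. We replace these steps by Lemma~\ref{lem:pair}.

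We retain the overall plan of \cite{CGHWZ22}: reduce to the posterior, bound the total number of solutions from below, and bound the expected number of solutions correlated with the truth from above. Their lower bound comes from the planting trick of \cite{AC08}, which plays a similar role in \cite{MNSSZ23,MNSZ25}. Our Lemma~\ref{lem:count} is a form of that trick, and equally of the classical counting bound \cite{AJS19}.

\paragraph{The Bernoulli design}
Here AoN was proved in \cite{TAS20} for $k=n^{o(1)}$ and in \cite{NZ21} for $k=o(n)$. Both proofs study the information gained from one more independent test, a step that we do not need. The Bernoulli calculation in~\eqref{eq:bern} is not new: it underlies the chi-squared formula of \cite[Theorem~4]{TAS20}.

\paragraph{Removing a conditioning}
It is standard to view a fixed-weight model as a conditioned product measure and to pay the inverse probability of the condition. Examples are the method of types \cite{CK11} and Pittel's inequality for random graphs \cite{JLR00}. Auxiliary independent variables also appear in \cite{CGHWZ22}, and in work on exact recovery in threshold group testing \cite{HMR26}. What we add is the observation that the crudest form of this device, applied to the degrees of just $2k$ individuals in the unreduced instance, already gives the sharp threshold.

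\subsection*{Notation}
Asymptotic notation refers to $n\to\infty$ and may depend on the constants $c$ and $\theta$. Error terms are uniform in the overlap parameters $\ell$ and $\delta$ used below.

\section{Getting Started}

\paragraph{Constant-column design}
Fix $c>0$, and let the integers $k,m,\Delta$ satisfy
\begin{equation}\label{eq:scaling}
k\to\infty,\quad k=o(n),\quad m=(c+o(1))\,k\ln(n/k),\quad \Delta=(c+o(1))\ln(2)\ln(n/k).
\end{equation}
This includes the setting of \cite{CGHWZ22}, where $k=n^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$. It follows from~\eqref{eq:scaling} that
\begin{equation}\label{eq:facts}
\Delta\to\infty,\qquad k\Delta/m\to\ln 2,\qquad\text{and hence}\qquad k\le k\ln(4\Delta)=o(m).
\end{equation}
The design is a random bipartite graph $\G$ between $n$ individuals and $m$ tests. The neighbourhoods of the individuals are independent, uniformly random $\Delta$-subsets of the tests.

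\paragraph{Group testing}
Let $\Sigma$ be the set of vectors in $\{0,1\}^n$ with exactly $k$ ones. For $\sigma\in\Sigma$, let $Y_{\G}(\sigma)\in\{0,1\}^m$ indicate which tests have a neighbour in the support of $\sigma$. The \emph{ground truth} $\SIGMA$ is uniform on $\Sigma$ and independent of $\G$. The test results are $\hat\SIGMA=Y_{\G}(\SIGMA)$.

\paragraph{Recovery}
An \emph{estimator} is a vector $\TAU\in\{0,1\}^n$ computed from $(\G,\hat\SIGMA,k)$, with no limit on running time and possibly with independent randomness. Its quality is measured by
\[ \corr(\TAU,\SIGMA):=\frac{\langle\TAU,\SIGMA\rangle}{\|\TAU\|_2\|\SIGMA\|_2}\in[0,1], \]
where $\TAU/\|\TAU\|_2$ is read as $0$ if $\TAU=0$. \emph{Weak recovery} means that this quantity is $\Omega(1)$ with probability $1-o(1)$. \emph{Approximate recovery} means that it is $1-o(1)$ with probability $1-o(1)$.

\section{Main Results}

The following is \cite[Theorem~3.1]{CGHWZ22}, extended to the whole range~\eqref{eq:scaling}.

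\begin{theorem}[``Nothing'']\label{thm:nothing}
Assume~\eqref{eq:scaling} with $c<\cinf:=1/\ln2$. Then every estimator has $\corr(\TAU,\SIGMA)=o(1)$ with probability $1-o(1)$. Thus no algorithm achieves weak recovery.
\end{theorem}

The positive half of the transition was known earlier \cite{CGHL20,CGHL21}. We include it because it follows from the same estimate in a few lines.

\begin{theorem}[``All'']\label{thm:all}
Assume~\eqref{eq:scaling} with $c>\cinf$. Then any estimator that returns a vector $\TAU\in\Sigma$ with $Y_{\G}(\TAU)=\hat\SIGMA$ achieves approximate recovery.
\end{theorem}

\section{Proof of the Main Results: ``All-or-Nothing''}\label{sec:main}

\subsection{First Steps}

Call $\sigma\in\Sigma$ a \emph{solution} if $Y_{\G}(\sigma)=\hat\SIGMA$. Let $\Z\ge1$ be the number of solutions, and let $\Z_\ell$ be the number of solutions $\sigma$ with \emph{overlap} $\langle\sigma,\SIGMA\rangle=\ell$.

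\paragraph{From estimators to overlaps}
The prior is uniform and the tests are noiseless. So, given $(\G,\hat\SIGMA)$, the ground truth is uniform among the solutions, and the posterior mean $\MU=\EE[\SIGMA\mid\G,\hat\SIGMA]$ is their average. For any estimator $\TAU$, conditioning on $(\G,\hat\SIGMA,\TAU)$ and using Cauchy--Schwarz gives
\[
\bigl(\EE\,\corr(\TAU,\SIGMA)\bigr)^2
=\frac1k\Bigl(\EE\Bigl\langle\frac{\TAU}{\|\TAU\|_2},\MU\Bigr\rangle\Bigr)^2
\le\frac{\EE\|\MU\|_2^2}{k}
=\frac{\EE\langle\SIGMA,\MU\rangle}{k}
=\EE\sum_{\ell=0}^k\frac{\ell}{k}\cdot\frac{\Z_\ell}{\Z}.
\]
Writing $\Z_{\ge\delta k}=\sum_{\ell\ge\delta k}\Z_\ell$, we conclude that for every $\delta\in(0,1)$,
\begin{equation}\label{eq:reduction}
\bigl(\EE\,\corr(\TAU,\SIGMA)\bigr)^2\le\delta+\EE\bigl[\Z_{\ge\delta k}/\Z\bigr].
\end{equation}

\subsection{Two Lemmas and their Roles}

Both lemmas are proved in Section~\ref{sec:remaining}. The first controls the denominator in~\eqref{eq:reduction} in terms of
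\[ \lambda:=\binom nk2^{-m}. \]

\begin{lemma}\label{lem:count}
We have $\EE[1/\Z]\le1/\lambda$.
\end{lemma}

The second controls the numerator. It is the only place where the distribution of $\G$ matters.

\begin{lemma}\label{lem:pair}
Assume~\eqref{eq:scaling}. Uniformly over $0\le\ell\le k$ and over fixed $\sigma,\sigma'\in\Sigma$ with $\langle\sigma,\sigma'\rangle=\ell$,
\[ \Pr\bigl(Y_{\G}(\sigma)=Y_{\G}(\sigma')\bigr)\le 2^{-(1-\ell/k)m+o(m)}. \]
\end{lemma}

The number of vectors in $\Sigma$ having overlap $\ell$ with a given one is at most
\[
\binom k\ell\binom{n-\ell}{k-\ell}
=\binom k\ell\binom nk\prod_{i=0}^{\ell-1}\frac{k-i}{n-i}
\le\binom k\ell\binom nk\Bigl(\frac kn\Bigr)^{\ell}
=\binom k\ell\binom nk2^{-(\ell/k)\minf}.
\]
Since $\G$ is independent of $\SIGMA$, Lemma~\ref{lem:pair} therefore gives
\begin{equation}\label{eq:first}
\EE[\Z_\ell]\le\lambda\binom k\ell\,2^{-(\ell/k)(\minf-m)+o(m)}.
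\end{equation}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:nothing}]
Since $c<\cinf$, the difference $\minf-m$ is positive and of order $m$. Fix $\delta\in(0,1)$. Summing~\eqref{eq:first} over $\ell\ge\delta k$ and using $\sum_\ell\binom k\ell=2^k=2^{o(m)}$, we get
\[ \EE[\Z_{\ge\delta k}]\le\lambda\,2^{-\delta(\minf-m)+o(m)}. \]
The ratio $\Z_{\ge\delta k}/\Z$ lies in $[0,1]$, so it is at most its own square root. By Cauchy--Schwarz and Lemma~\ref{lem:count},
\begin{equation}\label{eq:final}
\EE\Bigl[\frac{\Z_{\ge\delta k}}{\Z}\Bigr]
\le\EE\sqrt{\frac{\Z_{\ge\delta k}}{\Z}}
\le\sqrt{\EE[\Z_{\ge\delta k}]\;\EE[1/\Z]}
\le2^{-\delta(\minf-m)/2+o(m)}=o(1).
\end{equation}
As $\delta$ was arbitrary, \eqref{eq:reduction} shows that $\EE\,\corr(\TAU,\SIGMA)=o(1)$, uniformly over estimators. The correlation is nonnegative, so Markov's inequality completes the proof.
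\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Now $m-\minf$ is positive and of order $m$. From $\binom nk\le(en/k)^k$ we have $\lambda\le e^k2^{\minf-m}$. Hence~\eqref{eq:first} gives, for every fixed $\delta\in(0,1)$,
\[ \sum_{\ell\le(1-\delta)k}\EE[\Z_\ell]\le(2e)^k\,2^{-\delta(m-\minf)+o(m)}=o(1). \]
So with probability $1-o(1)$, every solution has correlation greater than $1-\delta$ with $\SIGMA$.
\end{proof}

\section{Remaining Proofs from Section~\ref{sec:main}}\label{sec:remaining}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Condition on $\G$. The map $Y_{\G}$ partitions $\Sigma$ into at most $2^m$ nonempty classes, and $\Z$ is the size of the class containing $\SIGMA$. A class of size $z$ contains $\SIGMA$ with probability $z/\binom nk$, so it contributes exactly $1/\binom nk$ to $\EE[1/\Z\mid\G]$. The total is at most $2^m/\binom nk=1/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
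Let $U$ be the union of the supports of $\sigma$ and $\sigma'$, so that $|U|=2k-\ell$. The event $\cE$ that the two vectors produce the same test results depends only on the edges incident to $U$. Let $\BB$ be the law under which each possible edge between $U$ and the tests is present independently with probability $q=\Delta/m$. Let $\cR$ be the event that every individual in $U$ has degree exactly $\Delta$. Under $\BB(\,\cdot\mid\cR)$ the neighbourhoods of these individuals are independent uniform $\Delta$-subsets, just as in $\G$. Therefore
\begin{equation}\label{eq:transfer}
\Pr(\cE)=\BB(\cE\mid\cR)\le\frac{\BB(\cE)}{\BB(\cR)}.
\end{equation}

\emph{The denominator.} Under $\BB$ the degrees of the individuals are independent $\mathrm{Bin}(m,q)$ variables with mean $\Delta$. By Markov's inequality, the $2\Delta$ values $0,\ldots,2\Delta-1$ have total probability at least $1/2$. The most likely value is $\lfloor(m+1)q\rfloor=\Delta$, which thus has probability at least $1/(4\Delta)$. By~\eqref{eq:facts},
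\begin{equation}\label{eq:cost}
\BB(\cR)\ge(4\Delta)^{-2k}=2^{-o(m)}.
\end{equation}

\emph{The numerator.} Put $\alpha=\ell/k$ and $\rho=(1-q)^k$. Under $\BB$, a given test is negative for $\sigma$ with probability $\rho$, negative for $\sigma'$ with probability $\rho$, and negative for both with probability $(1-q)^{2k-\ell}=\rho^{2-\alpha}$. Its two results therefore differ with probability $2\rho-2\rho^{2-\alpha}$. The tests are independent under $\BB$, so
\begin{equation}\label{eq:bern}
\BB(\cE)=\bigl(1-2\rho+2\rho^{2-\alpha}\bigr)^m.
\end{equation}
At $\rho=1/2$ the expression in parentheses equals $2^{-(1-\alpha)}\ge1/2$. Its derivative in $\rho$ lies in $[-2,2]$ for all $\rho,\alpha\in[0,1]$. Finally, $\rho\to1/2$ because $kq\to\ln2$ and $k\to\infty$. Hence
\begin{equation}\label{eq:numerator}
\BB(\cE)\le2^{-(1-\alpha)m}\bigl(1+4|\rho-\tfrac12|\bigr)^m=2^{-(1-\alpha)m+o(m)},
\end{equation}
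with an error term that does not depend on $\alpha$. Inserting~\eqref{eq:cost} and~\eqref{eq:numerator} into~\eqref{eq:transfer} proves the lemma.
\end{proof}

\begin{remark}
The proof also bounds the width of the transition. Assume~\eqref{eq:scaling} with $k=n^{\theta+o(1)}$, $\theta\in(0,1)$, and $\Delta=(m/k)\ln2+O(1)$. Then $|\rho-\frac12|=O(k/m+1/k)$ and $\ln(4\Delta)=O(\ln\ln n)$, so every $o(m)$ term above is $O(k\ln\ln n)$. Thus, even at $c=\cinf$, the conclusion of Theorem~\ref{thm:nothing} holds if $(\minf-m)/(k\ln\ln n)\to+\infty$, and that of Theorem~\ref{thm:all} holds if this ratio tends to $-\infty$.
\end{remark}

\end{document}
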